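# A Short Self-Contained Proof of the Duality Theorem for Integral Functionals

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

Given a measure space $(T,\mathcal A,\mu)$, a Banach space $X$ and a function $f:T\times X\to(-\infty,+\infty]$, one forms the integral functional

$$I_f(x)=\int_T f(t,x(t))\,\mu(dt) \tag{1}$$

on a linear space $L$ of measurable functions $x:T\to X$. Conjugating $f$ in its second variable produces a function

$$g(t,y)=\sup\{\langle x,y\rangle-f(t,x)\mid x\in X\}, \tag{2}$$

and with it a functional $I_g$ on a space $M$ paired with $L$. The duality theorem asserts that $I_g$ is the conjugate of $I_f$.

Rockafellar proved this for $X=R^n$ in [13]. It is the main result (Theorem 2) of [14], under the following assumptions: $\mu$ is complete and $\sigma$-finite, $X$ is separable and reflexive, $f$ is a normal integrand, $L$ is decomposable, and $I_f\not\equiv+\infty$. If moreover $f$ is convex, $M$ is decomposable and $I_g\not\equiv+\infty$, then $I_f$ is also the conjugate of $I_g$. The terms are recalled in §3.

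Almost all the difficulty lies in approaching the supremum in (2) by measurable functions of $t$. In [14] this is handled by a theorem on multifunctions, quoted from the literature. That theorem combines the measurable projection theorem, the selection theorem of Rokhlin and of Kuratowski and Ryll-Nardzewski [9], and Castaing's dense sequences of selections. Later treatments of the interchange of infimum and integral, such as [7], [15, Theorem 14.60], [5] and [3], also draw on this theory. For instance, Bùi and Combettes [3] obtain the functions they need for jointly measurable integrands from [4, Theorem III.22].

Projection and selection have themselves received simplified proofs, notably by Bass [2], Lowther [10] and Theodorakopoulos [17]. These concern the case where $X$ is the line or a half-line, and they rest on versions of Choquet's capacitability argument. To reach the duality theorem from them, one must still transfer the result to a Banach space, for example by the Borel isomorphism theorem.

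The purpose of this note is to prove the theorem of [14] in full, including the selection theory it needs, by a shorter route. We first show that a set in a product $\sigma$-algebra is closed under limits of sequences along which countably many integer-valued functions become constant. We then construct such sequences measurably, using measurable hulls. The duality formula follows by monotone convergence. Souslin schemes, capacities, compactness and Borel isomorphisms are not used, and the projection theorem comes out as a by-product. Beyond elementary measure theory, the only result we quote is the Fenchel–Moreau theorem for a single convex function, which is needed only for the reverse formula.

## §2. Measurable Hulls and Selections.

Throughout the paper, $\mu$ is a complete $\sigma$-finite measure on $(T,\mathcal A)$. In the present section $X$ may be any nonempty complete separable metric space. We write $\mathcal B$ for its Borel $\sigma$-algebra and $\pi$ for the projection of $T\times X$ onto $T$.

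**Lemma.** *For each $E\in\mathcal A\otimes\mathcal B$ there are a countable family $\mathcal D\subset\mathcal A$ and a countable family $\mathcal K$ of functions $T\times X\to\mathbb N$ with the following property. A point $(t,x)$ belongs to $E$ whenever there is a sequence $(t_n,x_n)$ in $E$ such that*

(a) *$x_n\to x$;*

(b) *$1_A(t_n)\to 1_A(t)$ for every $A\in\mathcal D$;*

(c) *every $k\in\mathcal K$ is eventually constant along the sequence.*

*Proof.* Call a subset of $T\times X$ *tame* if it has such families. A rectangle $A\times F$, with $A\in\mathcal A$ and $F$ closed, is tame: take $\mathcal D=\{A\}$ and $\mathcal K=\emptyset$.

Let $E_1,E_2,\dots$ be tame, and pool their families. The pooled families show that $\bigcap E_i$ is tame. For $\bigcup E_i$, adjoin one more function: let $k(t,x)$ be the least $i$ with $(t,x)\in E_i$, and let $k=1$ outside the union. A sequence in the union satisfying (a)–(c) then has a tail in a single $E_i$, so $(t,x)\in E_i$. Thus the union is tame.

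Consequently, the tame sets with tame complement form a $\sigma$-algebra. It contains the rectangles above, because open subsets of $X$ are countable unions of closed sets, and so the complement of such a rectangle is a countable union of such rectangles. These rectangles generate $\mathcal A\otimes\mathcal B$. ∎

A *hull* of an arbitrary set $S\subset T$ is a measurable set $H\supset S$ such that $H\setminus A$ is null for every measurable $A\supset S$. To obtain one, take a finite measure with the same null sets as $\mu$, and choose a measurable superset of $S$ of least measure. (Intersect a minimizing sequence.) A hull remains a hull when it is intersected with a measurable superset of $S$.

**Theorem 1.** *For each $E\in\mathcal A\otimes\mathcal B$ there is a measurable function $u:T\to X$ such that $(t,u(t))\in E$ for every $t\in\pi(E)$.*

*Proof.* We may assume $E\ne\emptyset$. List the families of the Lemma as $A_1,A_2,\dots$ and $k_1,k_2,\dots$, adding members if necessary.

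We divide $E$ repeatedly into *cells*. The only cell of rank $0$ is $E$. For $n\ge1$, partition each cell of rank $n-1$ into a finite or infinite sequence of nonempty cells of rank $n$, its *successors*, in such a way that on each of them

$$1_{A_n}(t)\text{ and }k_n(t,x)\text{ are constant, and }x\text{ stays in a set of diameter}\le 1/n. \tag{3}$$

This is possible because $X$ is separable. Cells of different ranks are regarded as distinct.

For each cell $C$, choose a point of $C$ and a hull $H_C$ of $\pi(C)$. If $C$ has rank $n\geq 1$, then $\pi(C)$ lies in $A_n$ or in its complement, and we take $H_C$ inside the same set. Thus $1_{A_n}$ is constant on $H_C$.

The hulls of the successors of $C$ cover $\pi(C)$, so they cover $H_C$ except for a null set. Let $N$ be the union of these countably many null sets, and let $G=H_E\setminus N$. For $t\in G$ we can therefore define $C_0(t)=E$ and

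$$C_n(t)=\text{the first successor of }C_{n-1}(t)\text{ whose hull contains }t. \tag{4}$$

By induction, the set on which $C_n(t)$ equals a given cell is measurable. Let $(t_n,x_n)$ be the point chosen in $C_n(t)$. Then $x_n$ is a countably valued measurable function of $t\in G$.

Fix $t\in G$. For each $m\ge1$, all the points $(t_n,x_n)$ with $n\ge m$ lie in $C_m(t)$. This has three consequences:

- By (3), $(x_n)$ is a Cauchy sequence. Call its limit $u(t)$.
- For $n\ge m$ we have $1_{A_m}(t_n)=1_{A_m}(t)$, since $t_n$ and $t$ both lie in $H_{C_m(t)}$.
- By (3), $k_m(t_n,x_n)$ is constant for $n\ge m$.

These are conditions (a)–(c) of the Lemma, so $(t,u(t))\in E$. As a pointwise limit of measurable functions, $u$ is measurable on $G$.

In particular $G\subset\pi(E)\subset G\cup N$. For $t$ in the null set $\pi(E)\setminus G$, choose any $u(t)$ with $(t,u(t))\in E$. Outside $\pi(E)$, let $u$ be constant. Since $\mu$ is complete, $\pi(E)$ and $u$ are measurable. ∎

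The statement of Theorem 1 is classical. It is due to von Neumann [12], Aumann [1] and Sainte-Beuve [16]; see also [4, Theorem III.22].

The devices in the proof also have a history. The Lemma is a sequential substitute for the fact that Borel sets are Souslin sets. Its nearest relatives are Frolík's complete sequences of countable covers [6] and the refinement of a Polish topology that makes a Borel set clopen [8, §13]. Discarding a null set at each node of a tree of hulls is Szpilrajn-Marczewski's method for showing that the Souslin operation preserves measurability [8, §29]. Taking the first available branch, as in (4), is the method of Jankov and von Neumann [8, §18] and of [9].

The contribution here is the form of the Lemma and the way it joins these methods. Rule (4) is applied to the hulls of the projections, so the projections need not first be shown measurable.

## §3. The Duality Theorem.

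From now on $X$ and $Y$ are separable real Banach spaces, paired by a continuous bilinear form $\langle x,y\rangle$. This includes the setting of [14], where $X$ is separable and reflexive and $Y=X^*$.

By an *integrand* we mean an $\mathcal A\otimes\mathcal B$-measurable function $f:T\times X\to(-\infty,+\infty]$. It is *normal* if each $f(t,\cdot)$ is lower semicontinuous and not identically $+\infty$, and *convex* if each $f(t,\cdot)$ is convex. Its *conjugate* $g$ is defined on $T\times Y$ by (2). As in [14], an integral such as (1) is assigned the value $+\infty$ when the positive part of the function integrated is not summable. Otherwise it has its usual value in $[-\infty,+\infty)$.

**Proposition.** *For each integrand $f$ there are measurable functions $u_i:T\to X$, $i=1,2,\dots$, such that*

$$g(t,y)=\sup_i\,\{\langle u_i(t),y\rangle-f(t,u_i(t))\}\qquad\text{for all }(t,y)\in T\times Y. \tag{5}$$

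*In particular, $g$ is jointly measurable.*

*Proof.* Apply Theorem 1 to each of the sets

$$E_{U,q}=\{(t,x)\mid x\in U,\ f(t,x)<q\},$$

where $q$ is rational and $U$ belongs to a fixed countable base of $X$. Let $u_1,u_2,\dots$ be the resulting functions. The inequality $\ge$ in (5) is clear.

For the opposite inequality, suppose that $\langle x,y\rangle-f(t,x)>c$ with $c$ real. Choose a rational $q>f(t,x)$ and a basic neighborhood $U$ of $x$ such that $\langle x',y\rangle-q>c$ for all $x'\in U$. Then $t\in\pi(E_{U,q})$. The corresponding function $u_i$ satisfies $u_i(t)\in U$ and $f(t,u_i(t))<q$, so the $i$th term in (5) exceeds $c$.

Each term in (5) is jointly measurable in $(t,y)$, and hence so is $g$. ∎

Let $L$ and $M$ be linear spaces of measurable functions from $T$ to $X$ and to $Y$, respectively. We require $\langle x(t),y(t)\rangle$ to be summable for all $x\in L$ and $y\in M$, and we denote its integral by $\langle x,y\rangle_T$. Such a space is *decomposable* if a member stays in the space when it is replaced, on a measurable set of finite measure, by any bounded measurable function.

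**Theorem 2.** *Let $\mu$ be complete and $\sigma$-finite, let $X,Y,L,M$ be as above, and let $f$ be an integrand with conjugate $g$.*

(i) *If $L$ is decomposable and $I_f(x)<+\infty$ for some $x\in L$, then*

$$I_g(y)=\sup\{\langle x,y\rangle_T-I_f(x)\mid x\in L\}\qquad\text{for all }y\in M. \tag{6}$$

(ii) *Suppose that $Y=X^*$ with the natural pairing, and that $f$ is normal and convex. If $M$ is decomposable and $I_g(y)<+\infty$ for some $y\in M$, then*

$$I_f(x)=\sup\{\langle x,y\rangle_T-I_g(y)\mid y\in M\}\qquad\text{for all }x\in L. \tag{7}$$

*Proof.* (i) Fix $y\in M$. For measurable $x:T\to X$ put

$$h_x(t)=\langle x(t),y(t)\rangle-f(t,x(t)).$$

Then $h_x(t)\le g(t,y(t))$, and the right side is measurable by the Proposition. For $x\in L$, we have $I_f(x)<+\infty$ exactly when the negative part of $h_x$ is summable, and in that case

$$\langle x,y\rangle_T-I_f(x)=\int_T h_x\,d\mu\le I_g(y). \tag{8}$$

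The other elements of $L$ contribute $-\infty$ to the supremum. This gives the inequality $\ge$ in (6).

Now choose $x_0\in L$ with $I_f(x_0)<+\infty$, and measurable sets $T_n\uparrow T$ of finite measure. List the functions of the Proposition as $u_1,u_2,\dots$ so that each occurs infinitely often. Recursively, let $x_n$ equal $u_n$ on the set

$$\{t\in T_n\mid \|u_n(t)\|\le n,\ \ h_{u_n}(t)>h_{x_{n-1}}(t)\},$$

and let it equal $x_{n-1}$ elsewhere. By decomposability, $x_n\in L$.

The functions $h_{x_n}$ increase with $n$, and $h_{x_n}(t)\ge h_{u_n}(t)$ whenever $t\in T_n$ and $\|u_n(t)\|\le n$. For a fixed $t$ and a fixed function in the list, these two conditions hold at every sufficiently late occurrence of that function. Hence, by (5),

$$h_{x_n}(t)\uparrow g(t,y(t))\qquad\text{for every }t.$$

Since the negative part of $h_{x_0}$ is summable, (8) applies to every $x_n$, and monotone convergence yields

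$$\langle x_n,y\rangle_T-I_f(x_n)\uparrow I_g(y).$$

This proves (6).

(ii) The Fenchel–Moreau theorem [11] states that a lower semicontinuous convex function $\varphi:X\to(-\infty,+\infty]$, not identically $+\infty$, satisfies $\varphi(x)=\sup_{y\in X^*}\{\langle x,y\rangle-\varphi^*(y)\}$, where $\varphi^*$ is its conjugate. Apply it to each $f(t,\cdot)$. It shows that $f$ is the conjugate of $g$.

The function $g$ is jointly measurable by the Proposition. It never takes the value $-\infty$, because $f(t,\cdot)\not\equiv+\infty$. Thus $g$ is an integrand on $T\times Y$, and (7) is (i) with the roles of $(X,L,f)$ and $(Y,M,g)$ exchanged. ∎

**Corollary.** *Suppose that $Y=X^*$ is separable, $f$ is normal and convex, $L$ and $M$ are decomposable, $I_f\not\equiv+\infty$ on $L$, and $I_g\not\equiv+\infty$ on $M$. Then $I_f$ and $I_g$ are mutually conjugate convex functionals, and they are lower semicontinuous in the weak topologies of the pairing.*

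Indeed, (6) and (7) express them as suprema of weakly continuous affine functionals.

When $X$ is reflexive and $Y=X^*$, Theorem 2 gives both assertions of [14, Theorem 2]. It is already known that (i) holds without semicontinuity or reflexivity (see [3]), and no novelty is claimed for this extra generality. Formula (5) follows Castaing's idea of a dense sequence of selections, as used in [14, Proposition 2]. Pasting together members of a countable family to obtain a monotone sequence is also a familiar step; compare [7] and [3].

## §4. Comparison With Other Proofs.

The work in §2 cannot be left out of a complete proof, because the duality theorem contains most of Theorem 1. To see this, let $\mu$ be finite, let $E\in\mathcal A\otimes\mathcal B$ have closed sections in $X$, and put $f=-1_E$. This integrand is normal, and $g(t,0)=1_{\pi(E)}(t)$. So the mere existence of $I_g(0)$ is the projection theorem for $E$. With $L$ the space of bounded measurable functions and $M=\{0\}$, formula (6) reads

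$$\mu(\pi(E))=\sup_{x\in L}\ \mu\{t\mid (t,x(t))\in E\}.$$

Patching together a maximizing sequence gives a selection from $E$ almost everywhere on $\pi(E)$. Proofs of the duality theorem should therefore be compared together with the projection and selection theorems that they quote.

The shortest complete route known to us from earlier work runs through the section theorem of [17]. It has the following steps:

1. Represent $E$ by a Souslin scheme, which requires a coding argument for countable unions and intersections.
2. Make the scheme monotone by a diagonal argument.
3. Approximate $E$ from within by a set with compact sections, losing at most $\varepsilon$ of the outer measure of the projection.
4. Take the least point of each section, and remove the loss $\varepsilon$ by exhaustion.
5. Transfer the result from the half-line to $X$.
6. Interchange supremum and integral.

In the present proof, the Lemma replaces step 1: intersections cost nothing, and a union costs one additional function. The single rule (4) replaces steps 2–5, and it works directly in any complete separable metric space. Step 6 is one application of monotone convergence to the same countable family that makes $g$ measurable. The epigraphical multifunction, the second appeal to selection and the truncation estimate of [14] are not needed.

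## REFERENCES

1. R. J. Aumann, "Measurable utility and the measurable choice theorem", *La Décision* (Aix-en-Provence, 1967), C.N.R.S., Paris, 1969.

2. R. F. Bass, "The measurability of hitting times", Electron. Comm. Probab. 15 (2010), 99–105; correction, 16 (2011), 189–191. Corrected version: arXiv:1001.3619.

3. M. N. Bùi and P. L. Combettes, "Interchange rules for integral functions", arXiv:2305.04872.

4. C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, 1977.

5. J.-P. Chancelier, M. De Lara and B. Tran, "Minimization interchange theorem on posets", arXiv:2107.05903.

6. Z. Frolík, "On the descriptive theory of sets", Czechoslovak Math. J. 13 (1963), 335–359.

7. F. Hiai and H. Umegaki, "Integrals, conditional expectations, and martingales of multivalued functions", J. Multivariate Anal. 7 (1977), 149–182.

8. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

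9. K. Kuratowski and C. Ryll-Nardzewski, "A general theorem on selectors", Bull. Acad. Polon. Sci. 13 (1965), 397–403.

10. G. Lowther, "Proof of the measurable projection and section theorems", *Almost Sure* (almostsuremath.com), January 10, 2019.

11. J. J. Moreau, *Fonctionnelles convexes*, lecture notes, Collège de France, 1966–67.

12. J. von Neumann, "On rings of operators. Reduction theory", Ann. of Math. 50 (1949), 401–485.

13. R. T. Rockafellar, "Integrals which are convex functionals", Pacific J. Math. 24 (1968), 525–539.

14. R. T. Rockafellar, "Convex integral functionals and duality", *Contributions to Nonlinear Functional Analysis*, Academic Press, 1971, 215–236.

15. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

16. M.-F. Sainte-Beuve, "On the extension of von Neumann–Aumann's theorem", J. Funct. Anal. 17 (1974), 112–129.

17. S. Theodorakopoulos, "New proofs to measurable, predictable and optional section theorems", arXiv:2310.13086.
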